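# Exact Dynamic Regret of Adaptive Gradient Methods for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

For strongly convex and smooth losses whose gradients vanish at their minimizers, online gradient descent has dynamic regret linear in the path-length $C$ and in the squared path-length $S$ of the minimizers. Nazari and Khorram reported the same rates for AdaGrad with momentum and with several gradient queries per round. We determine the worst-case dynamic regret of these methods. It is quadratic in $C$ and exponential in $S$. For $\lambda$-strongly convex, $L$-smooth losses, stepsize $\alpha$ and $K$ queries per round, it is
$$\Theta(e^{\rho S}),\qquad \rho=\frac{(L+\lambda)^2}{4L\lambda\,\alpha^2K^2},$$
whatever the momentum parameter. Linear regret therefore sets in at the sharp threshold $S=\rho^{-1}\ln T$. The lower bound uses one-dimensional quadratics and holds for all parameters. The upper bound holds on every compact convex set, provided that $K=1$ or the accumulators start from a positive value. Without this proviso, the regret can be linear even though the minimizer stops moving after a bounded number of rounds.

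## 1 Introduction

In online convex optimization, a learner chooses $\mathbf x_t$ in a convex set $\mathcal X\subset\mathbb R^p$ and then pays $f_t(\mathbf x_t)$. In a changing environment it is compared with the minimizers $\mathbf x_t^*=\arg\min_{\mathcal X}f_t$ through the dynamic regret [2]
$$\mathbf{Reg}_T^d=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big).$$
Bounds are stated in terms of the path-length, the squared path-length and the gradients at the minimizers:
$$C_T^*=\sum_{t<T}\|\mathbf x_{t+1}^*-\mathbf x_t^*\|_1,\qquad S_T^*=\sum_{t<T}\|\mathbf x_{t+1}^*-\mathbf x_t^*\|^2,\qquad Q_T^*=\sum_{t\le T}\|\nabla f_t(\mathbf x_t^*)\|^2 .$$

For strongly convex and smooth losses, gradient descent with a constant stepsize has regret $O(1+C_T^*)$ [3]. With several steps per round it also has regret $O(1+S_T^*+Q_T^*)$ [4, 5], and one step per round is in fact enough [6].

AdaGrad [7, 8] divides the stepsize by the root of the accumulated squared gradients. It has bounded regret on smooth losses with a common minimizer at which the gradients vanish [9]. For convex losses, its scalar version has dynamic regret $O\big((1+C_T^*)(\sum_t\|\nabla f_t(\mathbf x_t)\|^2)^{1/2}\big)$, and the first factor improves to its square root if the path-length is known [10].

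Nazari and Khorram [1] added momentum (M-AdaGrad) and multiple queries (MM-AdaGrad). They summarize their guarantees as $O(C_T^*)$ and $O(\min\{C_T^*,S_T^*\})$. In their explicit bounds, however, the path-lengths are multiplied by the root of the accumulator. How much these bounds can give thus depends on how large a moving minimizer can make the accumulator. We answer that question.

The closest negative results concern other mechanisms. Prescribed decaying stepsizes can fail under drift [11]. A translating quadratic gives the exact tracking error of gradient descent with a constant stepsize [12]. Momentum increases the tracking lag of stochastic gradient descent [13], and tracking upper bounds for Adam appear in [14]. On a fixed composite problem, a nonzero gradient at the minimizer inflates the accumulator of AdaGrad and slows it down [15]. We use the translating quadratic of [12] and, for the dependence on $Q_T^*$, the observation of [15]. We know of no earlier lower bound for AdaGrad on this loss class that is superlinear in either path-length.

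| Reference | Method | Regret when $Q_T^*=0$ |
|---|---|---|
| [3, 4, 5] | Gradient descent | $O(1+\min\{C_T^*,S_T^*\})$ |
| [1], as summarized there | M-AdaGrad; MM-AdaGrad | $O(C_T^*)$; $O(\min\{C_T^*,S_T^*\})$ |
| This paper | M-AdaGrad; MM-AdaGrad with positive initial accumulators | $\Theta((C_T^*)^2)$ and $\Theta(e^{\rho S_T^*})$ |
| This paper | MM-AdaGrad with zero initial accumulators, $p=2$, $L/\lambda$ large | $\Omega(T)$ with $C_T^*,S_T^*=O(1)$ |

*Table 1: Worst-case dynamic regret. Remark 5 discusses the hypotheses of [1].*

**Contributions.** We prove matching lower and upper bounds for M-AdaGrad and MM-AdaGrad. They are new already for plain AdaGrad. They identify the exponent $\rho$ exactly, and show that $Q_T^*$ multiplies $e^{\rho S_T^*}$, whereas for gradient descent it is added to $S_T^*$. We also show that tuning $\alpha$ to the horizon does not restore a bound linear in $S_T^*$. Finally, MM-AdaGrad as initialized in [1] can have linear static regret.

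**Outline.** Section 2 fixes the notation and the algorithms. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats zero initial accumulators, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Mathematical Preliminaries and Notations

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf x\|_{\mathbf w}^2=\sum_iw_ix_i^2$. Products $\odot$, powers, reciprocals and minima of vectors are taken coordinatewise, with $0/0=0$. Throughout,
$$\rho:=\frac{(L+\lambda)^2}{4L\lambda\,\alpha^2K^2}.$$
The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, constants may depend on $\lambda,L,p,D$ and on the inputs $\mathbf x_1,\alpha,\beta,K,\epsilon$ below. They never depend on $T$ or on the losses.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with Euclidean diameter $D>0$. Each $f_t:\mathbb R^p\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth in the Euclidean norm, where $0<\lambda\le L$.

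### 2.2 Review of M-AdaGrad and MM-AdaGrad

The inputs are $\mathbf x_1\in\mathcal X$, $\alpha>0$, $\beta\in[0,1)$, an integer $K\ge1$ and $\epsilon\ge0$. Set $\mathbf m_0^j=0$ and $\mathbf v_0^j=\epsilon\mathbf 1$. In round $t$, put $\mathbf z_t^1=\mathbf x_t$ and, for $j=1,\dots,K$, compute
$$
\begin{aligned}
&\mathbf g_t^j=\nabla f_t(\mathbf z_t^j),\qquad \mathbf m_t^j=\beta\mathbf m_{t-1}^j+(1-\beta)\mathbf g_t^j,\qquad \mathbf v_t^j=\mathbf v_{t-1}^j+\mathbf g_t^j\odot\mathbf g_t^j,\\
&\mathbf z_t^{j+1}=\arg\min_{\mathbf x\in\mathcal X}\Big\{\alpha\langle\mathbf m_t^j,\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf z_t^j\|^2_{(\mathbf v_t^j)^{1/2}}\Big\}.
\end{aligned}\tag{1}
$$
Then set $\mathbf x_{t+1}=\mathbf z_t^{K+1}$.

The last line of (1) is the weighted projection of $\mathbf z_t^j-\alpha(\mathbf v_t^j)^{-1/2}\odot\mathbf m_t^j$. If a zero weight creates a tie, we take the minimizer nearest to $\mathbf z_t^j$. With $\epsilon=0$ this is MM-AdaGrad [1]. If also $K=1$ it is M-AdaGrad, and if also $\beta=0$ it is AdaGrad.

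## 3 Lower Bound

We first describe the mechanism informally. To follow a minimizer moving at speed $\delta$, the learner needs gradients of size $\delta\sqrt v/(\alpha K)$. Each round then multiplies $v$ by about $1+\delta^2/(\alpha K)^2$. Moreover, motion is linear in the gradients while accumulation is quadratic. A fluctuating curvature $h\in[\lambda,L]$ therefore raises the growth rate by the factor $\mathbb E h^2/(\mathbb E h)^2$. The maximum of this factor is the Kantorovich constant $(L+\lambda)^2/(4L\lambda)$.

In this section $\mathcal X=[0,D]$ and $G:=LD+1$. Let $\omega=\lambda/(\lambda+L)$ and define
$$h_s=\begin{cases}L&\text{if }\lfloor\omega s\rfloor>\lfloor\omega(s-1)\rfloor,\\ \lambda&\text{otherwise.}\end{cases}$$
A *sweep of length $n$* is the sequence of losses $\frac{h_s}2(x-\theta_s)^2$, $s=1,\dots,n$, with $\theta_s=sD/n$ (upward) or $\theta_s=D-sD/n$ (downward). When directions alternate, each sweep adds $D$ to $C_T^*$, adds $D^2/n$ to $S_T^*$, and leaves $Q_T^*$ unchanged.

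**Lemma 2.** *There is $c_1\ge1$, depending only on $\lambda,L,D,\beta,K$, with the following property. Suppose that all gradients before a sweep of length $n$ are at most $G$ in absolute value. Suppose also that $v^j\ge\alpha^2u^2$ for all $j$ at its start, where $c_1\le u\le n$. Then the sweep increases every $v^j/\alpha^2$ by at least*
$$\rho\,u^2\,\frac{D^2}{n}\Big(1-\frac{c_1}u-c_1\sqrt{\frac un}\Big).$$

The proof is in the Appendix.

**Remark 3.** The proof uses the update only through the bound $|z_t^{j+1}-z_t^j|\le\alpha|m_t^j|/(v_t^j)^{1/2}$, so a better choice of direction would not help. In one dimension the scalar, diagonal and full-matrix forms of AdaGrad coincide, so all three are covered.

**Theorem 4.** *Fix any inputs of (1). There is $c>0$ with the following property. Let $\eta\in(0,\frac12]$, $0\le Q\le T$ and $\min\{\eta^4T,C,S\}\ge1/c$. Then there are quadratic losses satisfying Assumption 1, with $|f_t'|\le G$ on $[0,D]$, $C_T^*\le C$, $S_T^*\le S$ and $Q_T^*\le Q$, for which*
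$$\mathbf{Reg}_T^d\ \ge\ c\,\min\Big\{\eta^4T,\ \ \eta^4C\big(C+\sqrt Q\big),\ \ (1+Q)\,e^{(1-\eta)\rho S}\Big\}.$$

*Proof.* Put $b=2c_1+2$ and $u_*=2b+2$. The losses come in three phases. No constant below depends on $\eta,C,S$ or $Q$.

*Phase 1.* Play $\frac\lambda2(x-\theta_t)^2$ with $\theta_t$ alternating between $0$ and $D$. We claim that if this continued forever, every $v_t^j$ would tend to infinity.

First, the $j$th inner step tends to zero for every $j$. This is clear if $v_t^j\to\infty$. Otherwise $g_t^j\to0$ and hence $m_t^j\to0$, while $v_t^j$ is either always zero or eventually bounded away from zero. It follows that $z_{t+1}^j-z_t^j\to0$. Hence $|g_{t+1}^j-g_t^j|\to\lambda D$, which proves the claim.

End the phase at a time $T_0$ when all $v^j\ge\alpha^2u_*^2$. This time is a constant.

*Phase 2.* Play $\frac\lambda2x^2+x$ for $\lfloor Q/4\rfloor$ rounds. The minimizer is $0$. Each round adds $1$ to $Q_T^*$ and at least $1$ to every $v^j$. Afterwards all $v^j\ge\alpha^2u_0^2$, where
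$$u_0^2:=u_*^2+\lfloor Q/4\rfloor/\alpha^2=\Theta(1+Q).$$

*Phase 3.* Define
$$\Delta=\eta^2\min\Big\{1,\frac{\rho D^2}{8c_1^2}\Big\},\quad B=\frac{\rho D^2}{2\Delta},\quad u_k=u_0+k\Delta,\quad n_k=\big\lceil(1-\eta)B(u_k-b)\big\rceil .$$
Play sweeps of lengths $n_0,n_1,\dots$ in alternating directions. Since $B\ge4c_1^2/\eta^2$ and $u_k\ge2b$,
$$c_1^2u_k/\eta^2\ \le\ n_k\ \le\ (1-\eta)B(u_k-b+1)\ \le\ Bu_k .$$
Suppose all $v^j\ge\alpha^2u_k^2$ before sweep $k$. By Lemma 2, this sweep increases every $v^j/\alpha^2$ by at least
$$\frac{\rho D^2u_k^2\,(1-\eta-c_1/u_k)}{(1-\eta)B(u_k-b+1)}\ \ge\ 2\Delta u_k\,\frac{u_k-2c_1}{u_k-2c_1-1}\ \ge\ 2\Delta(u_k+1)\ \ge\ u_{k+1}^2-u_k^2 .$$
So the hypothesis holds for every $k$, by induction.

Write $E_N=u_N^2-u_0^2=N\Delta(2u_0+N\Delta)$. Each round of a sweep has regret at least $(g_t^1)^2/(2L)$. After $N$ sweeps, therefore,
$$\mathbf{Reg}^d\ \ge\ \alpha^2E_N/(2L).\tag{2}$$

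*Choice of $N$.* The first two phases and the transition to the third contribute at most constants $C_0$ and $S_0$ to the two path-lengths. We also have $2\Delta\sum_{k<N}u_k\le E_N$ and
$$\sum_{k<N}\frac{\Delta}{u_k-b}\le\ln\frac{u_N-\Delta-b}{u_0-\Delta-b}\le\ln\frac{2u_N}{u_0}.$$
After $N$ sweeps, the number of rounds, the path-length and the squared path-length are thus at most
$$T_0+\frac T4+\frac{B E_N}{2\Delta},\qquad C_0+ND,\qquad S_0+\frac{2}{(1-\eta)\rho}\ln\frac{2u_N}{u_0}.\tag{3}$$
Let $N$ be the largest integer for which these are at most $T$, $C$ and $S$, respectively. We have $BE_1/(2\Delta)=O(\eta^{-2}\sqrt T)$ and $u_1\le2u_0$. Hence $N\ge1$ once $\min\{\eta^4T,C,S\}$ is large enough, and then $E_N\ge E_{N+1}/4$.

One of the three constraints fails at $N+1$.

- If the first fails, then $E_{N+1}\ge\Delta T/B\ge c\eta^4T$.
- If the second fails, then $N+1\ge C/(2D)$, so $E_{N+1}\ge c\eta^4C(C+\sqrt Q)$.
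- If the third fails, then $u_{N+1}^2\ge\frac14u_0^2e^{(1-\eta)\rho(S-S_0)}\ge2u_0^2$. So $E_{N+1}\ge u_{N+1}^2/2\ge c(1+Q)e^{(1-\eta)\rho S}$.

Repeat the last loss until round $T$. This changes none of $C_T^*,S_T^*,Q_T^*$ and does not decrease the regret. The theorem follows from (2). ∎

**Remark 5.** Taking $\eta=\frac12$ and $Q=0$ gives linear regret with $C_T^*\le\sqrt T$ and $S_T^*\le(2/\rho)\ln T$. Gradient descent has regret $O(\log T)$ on these losses, and the explicit bound of [1, Theorem 9] evaluates to $O(\sqrt T\log T)$. That bound, and both rates attributed to [1] in Table 1, therefore fail under the Euclidean assumptions of [3, 4].

The proofs in [1] use strong convexity in the norm $\|\cdot\|_{\mathbf v_t^{1/2}}$ generated by the run itself. Our examples do not satisfy that hypothesis. On $[0,D]$ with gradients bounded by $G$, it forces $\sqrt{v_t}\le2G/(\lambda D)$, so it excludes growth of the accumulator in advance.

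Theorem 4 keeps $\alpha$ fixed. The next result, proved in the Appendix, lets it depend on $T$.

**Proposition 6.** *Let $K=1$, $\epsilon=0$ and $L>\lambda$. There is $c>0$, independent of $\alpha$, such that for every $T\ge2$ and $\alpha>0$, some quadratic losses on $[0,D]$ satisfying Assumption 1 have $Q_T^*=0$ and*
$$\mathbf{Reg}_T^d\ge c\,\sqrt{T/\ln T}\;(1+S_T^*).$$

## 4 Matching Upper Bound

We now allow any dimension and any compact convex set. Write
$$\mathbf g_t=\mathbf g_t^1,\qquad\mathbf e_t=\mathbf x_t-\mathbf x_t^*,\qquad\boldsymbol\delta_t=\mathbf x_{t+1}^*-\mathbf x_t^*,\qquad V_n=1+p\epsilon+\sum_{t\le n}\|\mathbf g_t\|^2 .$$
Let $\nu=\frac12$ if $K=1$, and $\nu=\frac78$ otherwise.

**Lemma 7.** *Suppose that Assumption 1 holds, and that $K=1$ or $\epsilon>0$. Then for all $n\le T$,*
$$\alpha K\sum_{t\le n}\langle\mathbf g_t,\mathbf e_t\rangle\ \le\ \sum_{t<n}\sqrt{V_t}\,\|\boldsymbol\delta_t\|\,\|\mathbf e_{t+1}\|+c\Big(V_n^\nu+\sqrt{V_nS_n^*}\Big).$$

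The proof is in the Appendix. Charging each move of the comparator to the current accumulator is standard [10, 16], and for scalar AdaGrad it readily gives the quadratic upper bound below. The exact exponent requires more. We keep the factor $\|\mathbf e_{t+1}\|$, and we show that momentum and the $K$ different metrics contribute only lower-order terms.

**Theorem 8.** *Under the hypotheses of Lemma 7, with $C=C_T^*$, $S=S_T^*$ and $Q=Q_T^*$,*
$$\mathbf{Reg}_T^d\ \le\ c\,\min\Big\{T+Q,\ \ 1+C\big(C+\sqrt Q\big)+Q^\nu,\ \ (1+Q)\,e^{\rho S}\Big\}.$$

*Proof.* Let $\mathbf q_t=\nabla f_t(\mathbf x_t^*)$. By smoothness, round $t$ has regret at most $D\|\mathbf q_t\|+LD^2/2$. This gives the first bound.

Optimality of $\mathbf x_t^*$ gives $\langle\mathbf q_t,\mathbf e_t\rangle\ge0$. Combined with the coercivity inequality [17, Theorem 2.1.12], this yields
$$\langle\mathbf g_t,\mathbf e_t\rangle\ \ge\ \langle\mathbf g_t-\mathbf q_t,\mathbf e_t\rangle\ \ge\ \frac{\lambda L}{\lambda+L}\|\mathbf e_t\|^2+\frac1{\lambda+L}\|\mathbf g_t-\mathbf q_t\|^2.\tag{4}$$
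Strong convexity likewise gives $\langle\mathbf g_t,\mathbf e_t\rangle\ge\lambda\|\mathbf e_t\|^2$, so $\|\mathbf e_t\|\le\|\mathbf g_t\|/\lambda$. With $R=\sum_{t\le T}\langle\mathbf g_t,\mathbf e_t\rangle$, we get
$$\mathbf{Reg}_T^d\le R\le V_T/\lambda.\tag{5}$$

*Second bound.* By (4), $V_T\le c(1+Q+R)$. Since $\sum_t\|\boldsymbol\delta_t\|\le C$ and $\sqrt S\le C$, Lemma 7 gives
$$R\le c\big(C\sqrt{V_T}+V_T^\nu\big)\le c\big(C(1+\sqrt Q+\sqrt R)+1+Q^\nu+R^\nu\big).$$
Young's inequality absorbs $C\sqrt R$ and $R^\nu$ into the left side, and the bound follows.

*Third bound.* We have
$$\sqrt{V_t}\,\|\boldsymbol\delta_t\|\|\mathbf e_{t+1}\|\le\frac{\alpha K\lambda L}{\lambda+L}\|\mathbf e_{t+1}\|^2+\frac{\lambda+L}{4\alpha K\lambda L}V_t\|\boldsymbol\delta_t\|^2 .$$
Insert this and (4) into Lemma 7. The terms in $\|\mathbf e_t\|^2$ cancel, leaving
$$\sum_{t\le n}\|\mathbf g_t-\mathbf q_t\|^2\le Y_n+c\big(V_n^{\nu}+\sqrt{V_nS_n^*}\big),\qquad Y_n:=\rho\sum_{t<n}V_t\|\boldsymbol\delta_t\|^2 .$$
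The left side is at least $V_n-1-p\epsilon-2\sqrt{V_nQ}$. Hence, by Young's inequality, for every $\tau\in(0,\frac12]$,
$$V_n\le Y_n+c\Big(V_n^{7/8}+\sqrt{V_n(S_n^*+Q)}\Big)\le Y_n+\tau V_n+c\Big(\tau^{-7}+\frac{S_n^*+Q}{\tau}\Big).$$
Choose $\tau=\tau_n:=\frac12e^{-\rho S_n^*/14}$. Then
$$V_n\le(1+2\tau_n)Y_n+c(1+Q)e^{\rho S_n^*/2}.\tag{6}$$
Put $y_n=Y_ne^{-\rho S_n^*}$, so that $y_1=0$. From $Y_{n+1}=Y_n+\rho V_n\|\boldsymbol\delta_n\|^2$, inequality (6) and $1+x\le e^x$, we obtain
$$y_{n+1}\le y_n\,e^{2\rho\tau_n\|\boldsymbol\delta_n\|^2}+c(1+Q)\,e^{-\rho S_n^*/2}\|\boldsymbol\delta_n\|^2 .$$
Since $S_{n+1}^*-S_n^*=\|\boldsymbol\delta_n\|^2\le D^2$, comparison with an integral gives
$$\sum_ne^{-aS_n^*}\|\boldsymbol\delta_n\|^2\le e^{aD^2}/a\qquad\text{for every }a>0.$$
So the multiplicative factors have a bounded product, and the additive terms sum to at most $c(1+Q)$. Thus $y_T\le c(1+Q)$. Now (6) and (5) give the third bound. ∎

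Let $\mathcal R(T,C,S,Q)$ be the supremum of $\mathbf{Reg}_T^d$ on $[0,D]$ over all losses satisfying Assumption 1 with $C_T^*\le C$, $S_T^*\le S$ and $Q_T^*\le Q$.

**Corollary 9.** *Suppose that $K=1$ or $\epsilon>0$. For all sufficiently large $T$, $C$ and $S$:*

1. $\mathcal R(T,C,\infty,0)=\Theta(\min\{T,C^2\})$.
2. $\sup_T\mathcal R(T,\infty,S,Q)=\Theta\big((1+Q)e^{\rho S}\big)$, *uniformly in $Q\ge0$.*
3. $\mathcal R(T,\infty,s\ln T,0)=\Theta\big(T^{\min\{1,\rho s\}}\big)$ *for each fixed $s>0$ with $s\ne1/\rho$.*
4. *With $X=\min\{T,C^2,e^{\rho S}\}$, the value $\mathcal R(T,C,S,0)$ is $O(X)$ and $\Omega(X/\ln^4X)$.*
5. *If $K=1$, then* $\mathcal R(T,C,\infty,T)=\Theta(\min\{T,C\sqrt T\})$.

*Proof.* The upper bounds follow from Theorem 8. For the lower bounds, apply Theorem 4. Take $\eta=\frac12$ in parts 1 and 5, $\eta=1/S$ in part 2, and $\eta=1/\ln X$ in part 4. In part 3, take $\eta=1/\ln T$ if $\rho s<1$, and $\eta=\min\{\frac12,1-\frac1{\rho s}\}$ if $\rho s>1$. ∎

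Part 5 is the rate already available for convex losses [10]. Unless the gradients at the minimizers are small, strong convexity and smoothness do not improve the path-length rate of M-AdaGrad.

## 5 An Example with Zero Initial Accumulators

Theorem 8 excludes the case $K\ge2$, $\epsilon=0$, which is MM-AdaGrad as stated in [1]. The exclusion is necessary. Each inner step has its own accumulator, so one step can move a coordinate a long way while another barely moves it.

**Theorem 10.** *There is an absolute constant $\kappa_0$ with the following property. Let $L/\lambda\ge\kappa_0$, $K\ge2$ and $\epsilon=0$, and let $\alpha,\beta$ be arbitrary. There are a square $\mathcal X\subset\mathbb R^2$ centered at $\mathbf x_1$, an integer $t_0$ and $c>0$ such that, for every $T$, some losses satisfying Assumption 1 have*
$$Q_T^*=0,\qquad\mathbf x_t^*=\mathbf x_{t_0}^*\ \text{ for } t_0\le t\le T,\qquad\mathbf{Reg}_T^d\ge cT .$$

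The construction is in the Appendix. It has $C_T^*,S_T^*=O(1)$, and the regret against the fixed point $\mathbf x_{t_0}^*$ is also linear. Both branches of [1, Theorem 9] evaluate to $O(\sqrt T)$ on these losses. The construction uses gradient coordinates that are exponentially small in $T$. By Theorem 8, any $\epsilon>0$ removes the effect.

## 6 Conclusion

The worst-case dynamic regret of AdaGrad on strongly convex and smooth losses is quadratic in the path-length and exponential in the squared path-length. Momentum does not change the exponent. Using $K$ queries per round divides it by $K^2$, provided that the accumulators start from a positive value.

Three finer points remain open. These are the logarithmic factor in part 4 of Corollary 9, the term $Q^{7/8}$ for $K\ge2$, and upper bounds for $K\ge2$, $\epsilon=0$ outside the range of Theorem 10.

## Appendix

### Details of Section 3

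#### Proof of Lemma 2

Constants here depend only on $\lambda,L,D,\beta,K$, and we may assume that $u$ exceeds any such constant. Number the rounds of the sweep $s=1,\dots,n$ and fix $j$. Define
$$a_s=|z_s^j-\theta_s|,\quad A=\sum_sh_sa_s,\quad Z=\sum_s\sum_{l=1}^K|z_s^{l+1}-z_s^l|,\quad A_0=\frac{uD}K,\quad\xi=\frac1u+\sqrt{\frac un}.$$
The increase of $v^j$ during the sweep is $\sum_sh_s^2a_s^2$.

*Step 1: motion requires gradients.* By smoothness, $\sum_s|g_s^l|\le A+LZ$ for every $l$. Unrolling the momentum gives $\sum_s|m_s^l|\le\sum_s|g_s^l|+G/(1-\beta)$. Each step has length at most $|m_s^l|/u$. Hence $uZ/K\le A+LZ+c$, and for $u\ge2KL$,
$$A\ge\Big(\frac uK-L\Big)Z-c,\qquad Z\le\frac{c(A+1)}u.\tag{7}$$

*Step 2: $A\ge A_0(1-c\xi)$.* The points $z_s^j$ lie in an interval $I\subset[0,D]$ of length at most $Z$. Since $\operatorname{dist}(\cdot,I)$ is $1$-Lipschitz,
$$\frac A\lambda\ \ge\ \sum_s\operatorname{dist}(\theta_s,I)\ \ge\ \frac nD\int_0^D\operatorname{dist}(\theta,I)\,d\theta-D\ \ge\ \frac{n(D-Z)_+^2}{4D}-D .$$
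If $A\ge A_0$, there is nothing to prove. Otherwise this inequality gives $Z\ge D-c\sqrt{u/n}$, and the first inequality in (7) proves the claim.

*Step 3: from gradients to their squares.* Let $\mu=(\lambda+L)/2$. Exactly $\lfloor\omega k\rfloor$ of $h_1,\dots,h_k$ are assigned the value $L$. Hence
$$\sum_{s\le k}(h_s^2-\mu h_s)=\frac{L^2-\lambda^2}2\big(\lfloor\omega k\rfloor-\omega k\big),\qquad\sum_{s\le n}h_s^2\le\lambda Ln .$$
The first sum is at most $L^2$ in absolute value. Also $a_n\le D$ and $\sum_{s<n}|a_{s+1}-a_s|\le Z+D$. Summation by parts, followed by (7) and Step 2, gives
$$\sum_sh_s^2a_s\ \ge\ \mu A-L^2(Z+2D)\ \ge\ \mu A(1-c/u)-c\ \ge\ \mu A_0(1-c\xi).$$
By the Cauchy–Schwarz inequality and $(1-y)_+^2\ge1-2y$,
$$\sum_sh_s^2a_s^2\ \ge\ \frac{(\sum_sh_s^2a_s)^2}{\sum_sh_s^2}\ \ge\ \frac{\mu^2A_0^2}{\lambda Ln}(1-2c\xi)=\alpha^2\rho\,u^2\frac{D^2}n(1-2c\xi).\qquad∎$$

#### Proof of Proposition 6

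Constants here are independent of $\alpha$. Put $a=\max\{1,\alpha\}$.

*First instance.* Fix a minimizer $\theta\in\{D/3,2D/3\}$ with $|x_1-\theta|\ge D/6$. Whenever $|x_t-\theta|\ge D/6$, one of the losses $\frac\lambda2(x-\theta)^2$ and $\frac L2(x-\theta)^2$ gives
$$|m_t|\ge(1-\beta)(L-\lambda)D/12.$$
Play that loss. Since $v_t\le L^2D^2t$, the unprojected step is longer than $D$ while $t\le c\alpha^2$. Then $x_{t+1}$ is an endpoint and the argument repeats. This gives regret at least $c\min\{T,a^2\}$ with $S_T^*=0$. It settles the case of bounded $T$ and the case $a^2\ge\sqrt{T/\ln T}$.

*Second instance.* Now let $T$ be large and $a^2<\sqrt{T/\ln T}$. For $O(a^2)$ rounds, center the quadratic at the endpoint farther from $x_t$, until $v\ge a^2(4c_1)^2$.

Suppose $v\ge a^2u^2$ with $u\ge4c_1$. The number $\alpha^2\rho$ does not depend on $\alpha$. So by Lemma 2, a sweep of length $\lceil16c_1^2u\rceil$ raises $v$ by at least $3c'u$, for a constant $c'\in(0,1]$. After this sweep we may replace $u$ by $u+c'/a^2$.

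Reaching a level $u$ in this way takes $O(a^2u^2)$ rounds and squared path-length $O(a^2\ln u)$. Take $u=c\sqrt T/a$ with $c$ small, and then repeat the last loss. The regret is at least $v_T/(2L)=\Omega(T)$, while $1+S_T^*=O(a^2\ln T)=O(\sqrt{T\ln T})$. ∎

### Details of Section 4

The following estimates are standard; see [7, 18].

**Lemma 11.** *For each coordinate and each $j$, the sequences in (1) satisfy*
$$|m_t|\le\sqrt{v_t},\qquad\sum_{t\le n}m_t^2\le v_n,\qquad\sum_{t\le n}\frac{m_t^2}{\sqrt{v_t}}\le2\sqrt{v_n}.$$

*Proof.* Jensen's inequality gives $m_t^2\le(1-\beta)\sum_{s\le t}\beta^{t-s}g_s^2$, which implies the first two claims. Since $v_t$ is nondecreasing, it also bounds the last sum by $\sum_{s\le n}g_s^2/\sqrt{v_s}\le2\sum_{s\le n}(\sqrt{v_s}-\sqrt{v_{s-1}})$. ∎

#### Proof of Lemma 7

Sums over $t$ run over $t\le n$ unless indicated. Write
$$\mathbf w_t^j=(\mathbf v_t^j)^{1/2},\quad\bar{\mathbf w}_t=\min_j\mathbf w_t^j,\quad\mathbf e_t^j=\mathbf z_t^j-\mathbf x_t^*,\quad\mathbf d_t^j=\mathbf z_t^{j+1}-\mathbf z_t^j,\quad W=1+\max_j\|\mathbf w_n^j\|^2 .$$
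As in the derivation of (5), $\lambda\|\mathbf e_t^j\|\le\|\mathbf g_t^j\|$ for $j\le K$. With Lemma 11, this gives
$$\sum_t\|\mathbf g_t^j\|^2\le W,\qquad\sum_t\|\mathbf m_t^j\|^2\le W,\qquad\sum_t\|\mathbf e_t^j\|^2\le W/\lambda^2.\tag{8}$$

The optimality condition in (1) is
$$\langle\alpha\mathbf m_t^j+\mathbf w_t^j\odot\mathbf d_t^j,\ \mathbf y-\mathbf z_t^{j+1}\rangle\ge0\qquad\text{for all }\mathbf y\in\mathcal X.$$
Note that $\mathbf m_t^j$ vanishes in every coordinate where $\mathbf w_t^j$ does. Taking $\mathbf y=\mathbf z_t^j$ and using Cauchy–Schwarz gives $\|\mathbf d_t^j\|_{\mathbf w_t^j}\le\alpha\|\mathbf m_t^j\|_{1/\mathbf w_t^j}$. So by Lemma 11,
$$\sum_t\Big(\|\mathbf d_t^j\|^2_{\mathbf w_t^j}+|\langle\mathbf m_t^j,\mathbf d_t^j\rangle|\Big)\le c\|\mathbf w_n^j\|_1\le c\sqrt W.\tag{9}$$
Taking $\mathbf y=\mathbf x_t^*$ gives
$$2\alpha\langle\mathbf m_t^j,\mathbf e_t^j\rangle\le\|\mathbf e_t^j\|^2_{\mathbf w_t^j}-\|\mathbf e_t^{j+1}\|^2_{\mathbf w_t^j}+2\alpha|\langle\mathbf m_t^j,\mathbf d_t^j\rangle|.\tag{10}$$

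*Step 1: the accumulators stay close.* Let $K\ge2$, so that $\epsilon>0$. All weights are at least $\sqrt\epsilon$, so (9) gives $\sum_t\|\mathbf d_t^j\|^2\le c\sqrt W$. Hence, for all $j,l\le K$,
$$\sum_t\|\mathbf z_t^j-\mathbf z_t^l\|^2+\sum_t\|\mathbf g_t^j-\mathbf g_t^l\|^2+\sum_{t<n}\|\mathbf z_{t+1}^j-\mathbf z_t^j\|^2\le c\sqrt W.\tag{11}$$
The weight $w_{t,i}^j$ is the Euclidean norm of $(\sqrt\epsilon,g_{1,i}^j,\dots,g_{t,i}^j)$. The triangle inequality and (11) therefore give
$$\|\mathbf w_t^j-\mathbf w_t^l\|\le cW^{1/4}\qquad(t\le n).$$
In particular $\sqrt W\le\sqrt{V_n}+cW^{1/4}$. From this, and from (8) and (11), we get
$$W\le cV_n,\qquad\Big|\sum_t\langle\mathbf g_t^j,\mathbf e_t^j\rangle-\sum_t\langle\mathbf g_t,\mathbf e_t\rangle\Big|\le cW^{3/4}.\tag{12}$$
If $K=1$, then $W=V_n$ and the difference in (12) is zero.

*Step 2: telescoping in a common metric.* Let $\mathbf r=\mathbf w_t^j-\bar{\mathbf w}_t$, which is zero if $K=1$. Otherwise $0\le\mathbf r\le\mathbf w_t^j$ and $\|\mathbf r\|_\infty\le cW^{1/4}$, so
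$$\|\mathbf e_t^j\|_{\mathbf r}^2-\|\mathbf e_t^{j+1}\|_{\mathbf r}^2\le2\|\mathbf d_t^j\|_{\mathbf r}\|\mathbf e_t^j\|_{\mathbf r}\le cW^{1/8}\|\mathbf d_t^j\|_{\mathbf w_t^j}\|\mathbf e_t^j\|.$$
By (8) and (9), these terms sum to at most $cW^{1/8+1/4+1/2}=cW^{7/8}$. We may thus replace $\mathbf w_t^j$ by $\bar{\mathbf w}_t$ in (10) and sum over $j$ and $t$:
$$2\alpha\sum_{j,t}\langle\mathbf m_t^j,\mathbf e_t^j\rangle\le\sum_t\Big(\|\mathbf e_t\|^2_{\bar{\mathbf w}_t}-\|\mathbf e_t^{K+1}\|^2_{\bar{\mathbf w}_t}\Big)+cW^\nu .$$
For $t<n$ we have $\mathbf e_t^{K+1}=\mathbf e_{t+1}+\boldsymbol\delta_t$ and $\|\bar{\mathbf w}_t\|_\infty\le\sqrt{V_t}$. Hence
$$\|\mathbf e_t^{K+1}\|^2_{\bar{\mathbf w}_t}\ge\|\mathbf e_{t+1}\|^2_{\bar{\mathbf w}_t}-2\sqrt{V_t}\,\|\boldsymbol\delta_t\|\|\mathbf e_{t+1}\|.$$
Since $\bar{\mathbf w}_t$ is nondecreasing, the remaining squared norms telescope to at most $D^2\|\bar{\mathbf w}_n\|_1\le c\sqrt W$. Therefore
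$$\alpha\sum_{j,t}\langle\mathbf m_t^j,\mathbf e_t^j\rangle\le\sum_{t<n}\sqrt{V_t}\,\|\boldsymbol\delta_t\|\|\mathbf e_{t+1}\|+cW^\nu.\tag{13}$$

*Step 3: removing the momentum.* Following [18] and [1], we use $\mathbf g_t^j-\mathbf m_t^j=\frac\beta{1-\beta}(\mathbf m_t^j-\mathbf m_{t-1}^j)$ and sum by parts:
$$\sum_t\langle\mathbf g_t^j-\mathbf m_t^j,\mathbf e_t^j\rangle=\frac\beta{1-\beta}\Big(\langle\mathbf m_n^j,\mathbf e_n^j\rangle-\sum_{t<n}\langle\mathbf m_t^j,\mathbf z_{t+1}^j-\mathbf z_t^j\rangle+\sum_{t<n}\langle\mathbf m_t^j,\boldsymbol\delta_t\rangle\Big).$$
We bound the three terms in the parentheses in absolute value. The first is at most $D\sqrt W$, and the third is at most $\sqrt{WS_n^*}$. The second is at most $c\sqrt W$ by (9) if $K=1$, and at most $cW^{3/4}$ by (8) and (11) otherwise. Combining these bounds with (12) and (13) proves the lemma. ∎

### Details of Section 5

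**Lemma 12** ([19, Theorem 4]). *Let $0<\lambda<L$. Finitely many triples $(\mathbf y_k,\mathbf g_k,F_k)$ are points, gradients and values of one $\lambda$-strongly convex, $L$-smooth function on $\mathbb R^p$ if and only if, for all $k,l$,*
$$F_k-F_l-\langle\mathbf g_l,\mathbf y_k-\mathbf y_l\rangle\ge\frac{\frac1L\|\mathbf g_k-\mathbf g_l\|^2+\lambda\|\mathbf y_k-\mathbf y_l\|^2-\frac{2\lambda}L\langle\mathbf g_k-\mathbf g_l,\mathbf y_k-\mathbf y_l\rangle}{2(1-\lambda/L)}.$$

#### Proof of Theorem 10

Rescale space so that $\alpha(1-\beta)=4$. Since $\epsilon=0$, multiplying all losses by one positive constant does not change the iterates. It is therefore enough to treat one absolute pair $\lambda_0<L_0$, and then take $\kappa_0=L_0/\lambda_0$. We run the method without projection and choose $\mathcal X$ at the end.

*Step 1: the available losses.* Consider the following triples of point, gradient and value:
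$$
\begin{aligned}
P_0&=\big((0,0),(0,0),0\big),&P_1&=\big((1,1),(1,0),\tfrac13\big),\\
P_2(s,b)&=\big((1-s,-b),(0,-1),b-\tfrac13\big),&P_3&=\big((-1,-1),(-1,-1),1\big).
\end{aligned}
$$
Their tangent planes are $0$, $\ y_1-\frac23$, $\ -y_2-\frac13$ and $-y_1-y_2-1$. We use two kinds of data:

- Type I is $\{P_0,P_1,P_2(s,b)\}$, with $s\in[0,4]$ and $b\in[1,3]$.
- Type II is $\{P_0,P_1,P_2(0,1),P_3\}$.

In both types, the tangent plane of each point exceeds the other planes at that point by at least $\frac13$. So the left side in Lemma 12 is at least $\frac13$ for $k\ne l$. On bounded data, the right side tends to zero uniformly as $\lambda\to0$ and $L\to\infty$.

Hence there are absolute constants $\lambda_0<L_0$ and $\zeta\in(0,\frac14]$ such that both types remain interpolable when the points and gradients of $P_1,P_2,P_3$ are perturbed by at most $\zeta$ in each coordinate. Every such interpolant has minimizer $0$ and minimum $0$.

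Let $\sigma_t=(-1)^{t-1}$. We take $f_t(\mathbf x)=\phi_t(\sigma_t(\mathbf x-\mathbf x_t^*))$ for an interpolant $\phi_t$, and write $\mathbf y_t^j=\sigma_t(\mathbf z_t^j-\mathbf x_t^*)$. We will maintain
$$\|\mathbf y_t^1-(1,1)\|_\infty\le\zeta/2.\tag{14}$$

*Step 2: the first two inner steps.* Prescribe $\nabla\phi_t(\mathbf y_t^1)=(1,a_t)$ and $\nabla\phi_t(\mathbf y_t^2)=(a_t',-1)$, with $a_t,a_t'$ chosen below. In the original coordinates, the unit entries alternate in sign from round to round. So the first inner step changes $y_1$ by $-s_t$, and the second changes $y_2$ by $+s_t$, where
$$s_t=\frac4{\sqrt t}\sum_{k=0}^{t-1}(-\beta)^k\in\Big[0,\frac4{\sqrt t}\Big].$$
Take $a_1=a_1'>0$. In round $1$, each of these two entries moves its coordinate by $-4$.

In later rounds, each of these entries has a previous state $(m,v)$ with $v>0$ and $|m|\le\sqrt v$. Feeding it the gradient $\gamma\sqrt v$ produces the displacement
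$$-\frac{\alpha\beta m/\sqrt v+4\gamma}{\sqrt{1+\gamma^2}}.$$
This is continuous in $\gamma$, and it tends to $\mp4$ as $\gamma\to\pm\infty$, uniformly in the state. So every displacement in $[-3,3]$ is attained with $|\gamma|\le\Gamma$, where $\Gamma$ depends only on $\beta$. For $t\ge2$, condition (14) therefore lets us arrange
$$\mathbf y_t^2=(y_{t,1}^1-s_t,\,-1),\qquad\mathbf y_t^3=(-1,\,-1+s_t).$$
All $|a_t|$ and $|a_t'|$ are at most $a_1(1+\Gamma^2)^{T/2}$. Choose $a_1$ so that this is at most $\zeta$.

Let $t_1=\lceil(8/\zeta)^2\rceil$, so that $s_t\le\zeta/2$ for $t\ge t_1$. For $t<t_1$, choose $\phi_t$ from perturbed Type I data at $\mathbf y_t^1,\mathbf y_t^2$. For $t\ge t_1$, choose it from perturbed Type II data at $\mathbf y_t^1,\mathbf y_t^2,\mathbf y_t^3$, with $\nabla\phi_t(\mathbf y_t^3)=(-1,-1)$.

*Step 3: the other inner steps become small.* By Lemma 11, each inner step moves each coordinate by at most $\alpha$. Under (14), all $\mathbf y_t^j$ and all gradients are therefore bounded independently of $T$.

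We claim that, as long as (14) holds,
$$\|\mathbf y_t^j-(-1,-1)\|\le B_j/\sqrt t\qquad(t\ge t_1,\ \ 3\le j\le K+1),$$
where $B_j$ depends only on $\beta$ and $K$. This holds for $j=3$ with $B_3=4$. Suppose it holds for some $j\le K$. By smoothness,
$$\|\nabla\phi_t(\mathbf y_t^j)-(-1,-1)\|\le L_0(B_j+4)/\sqrt t .$$
After a constant number of rounds, both coordinates of $\mathbf v_t^j$ thus grow by at least $\frac14$ per round. The momentum is bounded, so the $j$th step has length $O(t^{-1/2})$. This proves the claim for $j+1$.

*Step 4: freezing the minimizer.* Choose $t_0\ge t_1$ with $B_{K+1}/\sqrt{t_0}\le\zeta/2$. For $t\le t_0$, set $\mathbf x_t^*=\mathbf x_t-\sigma_t(1,1)$, so that (14) holds. For $t\ge t_0$, keep $\mathbf x_{t+1}^*=\mathbf x_t^*$. Then $\mathbf y_{t+1}^1=-\mathbf y_t^{K+1}$, and Step 3 gives (14) in round $t+1$.

All iterates and minimizers lie inside the square centered at $\mathbf x_1$ with half-side $(t_0+1)K\alpha+4$. Take this square as $\mathcal X$. The projections are then inactive and $Q_T^*=0$. Every round has regret $\phi_t(\mathbf y_t^1)=\frac13$. ∎
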